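# Small Dynamical Lie Algebras Can Hide Universal Quantum Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum neural network is usually regarded as classically simulable if its dynamical Lie algebra has polynomial dimension and contains the observable, and its input is a product state. We show that this is false unless BQP = BPP. We construct two fixed nearest-neighbor interactions whose translates on a chain of $L$ qudits generate a Lie algebra of dimension $O(L^5)$ on the full Hilbert space. The resulting network has no barren plateau, yet estimating its loss on computational basis states is BQP-complete, and remains BQP-hard at uniformly random angles. We also show that finding the structure constants of a polynomial-dimensional algebra from nearest-neighbor generators is NP-hard. Conversely, every network whose observable lies in a small algebra, known or unknown, has a classical surrogate that is accurate at all parameters and is learned from one nonadaptive round of measurements.

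## 1 Introduction

The dynamical Lie algebra (DLA) of a quantum neural network (QNN) controls both the variance of its loss (Ragone et al., 2024; Fontana et al., 2024) and the cost of simulating it (Somma et al., 2006; Goh et al., 2025). If the DLA has polynomial dimension and contains the observable, the loss can be computed classically from two pieces of data: the structure constants, and the expectation values of a basis in the input state. For computational basis inputs, both are easy to obtain in the standard examples. These are free fermions, which essentially exhaust the case of Pauli generators (Wiersema et al., 2024; Aguilar et al., 2024), and circuits with permutation symmetry or bounded Hamming weight (Bärligea et al., 2026). Small DLAs are thus central evidence for the thesis that avoiding barren plateaus leads to classical simulability (Cerezo et al., 2025).

In their study of Hilbert space fragmentation, Mints & Anschuetz (2025) observed that local generators need not reveal the structure of their algebra, because nested commutators can have exponentially long descriptions. They conjectured that this causes classical hardness, leaving open both a reduction and a dequantization. We determine what a small algebra of local gates can hide:

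1. It can hide an arbitrary quantum computation, even in a translation-invariant chain without a barren plateau (Theorem 1).
2. It can hide its own structure constants, which are NP-hard to find (Theorem 2).
3. It cannot hide the loss landscape from one round of measurements (Theorem 3).

Earlier hardness results for related models use sampling with non-Gaussian inputs (Oszmaniec et al., 2022; Kerenidis, 2026), or build a cryptographic computation into the model (Gil-Fuster et al., 2025). In Theorem 1 the input is a basis state, every gate is counted in the DLA, and the observable is one of the generators.

Our construction starts from local clocks that reduce to free fermions (Janzing, 2007; Nagaj & Wocjan, 2008; Gosset et al., 2015). There the computation can be gauged away from the hopping terms, and its result is read by an operator outside their algebra. We instead record the result in the flux through a ring. The main difficulty is to keep the number of possible fluxes polynomial on the *entire* Hilbert space, including all ill-formed clocks and programs.

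Section 2 fixes definitions and Section 3 presents the construction and the theorems. Section 4 applies them to fragment classification, and Section 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

### 2.1 Algebras of Local Generators

Let $h_1,\dots,h_m$ be Hermitian operators of norm at most one. Their DLA $\mathfrak g$ is the real Lie algebra generated by the $ih_j$. We write $\mathcal A$ for the unital associative algebra they generate. Its irreducible representations are the *Krylov sectors*. A *gate* is a unitary $e^{i\theta h_j}$ with $\theta\in[0,2\pi]$.

### 2.2 The Estimation Task

For a state $\rho$, an observable $O$ with $\|O\|\le1$, and a product of gates $U$, the *loss* is $f(U)=\operatorname{Tr}(OU\rho U^\dagger)$. A *shot* for $U$ is an independent measurement outcome in $[-1,1]$ with mean $f(U)$. Following Cerezo et al. (2025), we distinguish fully classical simulation from simulation after an initial phase of quantum data acquisition. BQP-completeness refers to promise problems.

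**Definition 1.** The loss has *rank at most $D$* if $f(U)=\langle a,\pi(U)b\rangle$ for some vectors $a,b$ in an orthogonal representation $\pi$, of real dimension at most $D$, of the group generated by the gates.

If $iO\in\mathfrak g$, the adjoint representation shows that the rank is at most $\dim\mathfrak g$. If $\rho$ is supported on an invariant subspace of dimension $N$, the rank is at most $N^2$ for every $O$.

## 3 Main Results

### 3.1 Dressed Rings

A *sweep* on a finite-dimensional space $\mathcal K$ is a list of unitaries $S_1,\dots,S_{N-1}$ with $[S_a,S_b]=0$ whenever $|a-b|\ge2$. Its *monodromy* is $M=S_{N-1}\cdots S_1$.

Add $N$ qubits on a ring and regard $|1\rangle$ as a particle. Let $T_a=|01\rangle\langle10|_{a,a+1}$ move a particle from $a$ to $a+1$, with indices modulo $N$. The *ring generators* are
$$
Q=|1\rangle\langle1|_1,\qquad X_a=T_a\otimes S_a+\text{h.c.}\quad(a<N),\qquad X_N=T_N+T_N^\dagger. \tag{1}
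$$
Let $e_a$ be the standard basis of $\mathbb C^N$ and $E_{ab}$ the matrix units.

**Lemma 1.** *Suppose that $M^P=1$ with $P$ even. Then the DLA of the ring generators has dimension at most $N^2P$. Moreover, on the one-particle space $\mathbb C^N\otimes\mathcal K$ there is a unitary change of basis, fixing $e_1\otimes\mathcal K$ pointwise, after which they act on $\mathbb C^N\otimes\ker(M-\omega)$ as*
$$
E_{11},\qquad E_{a+1,a}+E_{a,a+1}\quad(a<N),\qquad \omega E_{1N}+\bar\omega E_{N1}. \tag{2}
$$

Each flux $\omega$ thus contributes one free-fermion algebra. Allcock et al. (2025) obtain direct powers of a DLA from the eigenvalues of an auxiliary operator in a related way.

As $\omega$ ranges over the $P$-th roots of unity, the gates of (2) lie in the compact group
$$
\mathbb G=\{(V_\omega)_\omega\in U(N)^P:\det V_\omega\text{ is independent of }\omega\}.
$$
We give it the metric $\max_\omega\|V_\omega-V'_\omega\|$. A *layer* applies one gate for each generator, in a fixed order.

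**Lemma 2.** *Let $N\ge3$. Every element of $\mathbb G$ is a product of $O(N^5P)$ gates. There is $t_0=\operatorname{poly}(N,P)$ such that, if $V$ consists of $t\ge t_0$ layers with independent uniform angles, then $|\mathbb E F(V)-\int_{\mathbb G}F|\le2^{-N}$ for every 1-Lipschitz $F$. The integral is over the Haar probability measure.*

### 3.2 The QNN Ansatz Construction

We need a sweep that performs universal computation and has polynomial period on all states. Take $N=2n$ cells. Each holds a *clock* qubit, a *data* qubit, a *mark* in $\{0,1,2\}$, and a *cargo*. The cargo consists of an *output* qubit and one of five *instructions*. Executing the instruction of cell $a$ means the following controlled operation.

| Instruction | Required mark of cell $a$ | Action |
|---|---|---|
| rot | 1 or 2 | swap data qubits $a$ and $a+1$ |
| swap | 1 | swap data qubits $a$ and $a+1$ |
| H | 1 | apply Hadamard to data qubit $a$ |
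| CS | 1 | apply $\operatorname{diag}(1,1,1,i)$ to data qubits $a,a+1$ |
| read | 1 | swap the data and output qubits of cell $a$ |

With any other mark, nothing happens. For $a<n$, let $G_a$ execute the instruction of cell $a$ and then exchange the cargos of cells $a$ and $a+1$. For $a\ge n$, let $G_a$ only exchange the cargos.

Write $T_a^c$ for hopping on the clock qubits, $\Pi_a^c$ for the projector onto equal clock bits at $a$ and $a+1$, and $Z_a$ for Pauli $Z$ on output qubit $a$. Our sweep is
$$
S_a=T_a^c\otimes G_aZ_a^{\delta_{a,n}}+(T_a^c)^\dagger\otimes G_a^\dagger+\Pi_a^c. \tag{3}
$$
A backward hop undoes a forward hop, except for the factor $Z_n$ on the middle bond.

Let $C$ be a circuit on $w\ge2$ qubits over the universal gate set $\{\mathrm H,\mathrm{CS}\}$ (Kitaev, 1997). Let $\alpha$ be the probability that the first qubit of $C|0^w\rangle$ is 1. With polynomial overhead, write $C$ using cyclic shifts of the register (rot) and the gates swap, H and CS at its start. Append one read, and let $r$ be the total number of instructions.

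For $n\ge r+w$, define the basis state $|\xi_C\rangle$ as follows:

- The clock string is $1^r0^{N-r}$, and all data and output qubits are 0.
- Cell $r+1-j$ holds the $j$-th instruction. Cells beyond $r$ hold rot.
- Cell $r+1$ has mark 1, cells $r+2,\dots,r+w-1$ have mark 2, and the others have mark 0.

**Lemma 3.** *The monodromy of (3) satisfies $M^{2N}=1$ on the whole space. Moreover, $\langle\xi_C|M^k|\xi_C\rangle=0$ unless $N$ divides $k$, and $\langle\xi_C|M^N|\xi_C\rangle=1-2\alpha$.*

Now give each cell a further *probe* qubit. The probes are the ring qubits of (1). We fold the ring onto an open chain of $L$ sites, each holding an upper cell, a lower cell and a *wall* bit. The local dimension is $d=2\cdot240^2$.

A *segment* is a maximal interval of sites with wall bit 0. In a segment of length $n$, number the upper cells $1,\dots,n$ from left to right and the lower cells $n+1,\dots,2n$ from right to left. The operator (3) has only three forms, for $a<n$, $a=n$ and $a>n$. We can therefore define two fixed two-site interactions, controlled on the wall bits.

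| Wall bits | $h$ | $h'$ |
|---|---|---|
| 00 | $X_{a<n}$ on the upper cells | $X_{n<a<N}$ on the lower cells |
| 01 | $X_n$ within the left site | 0 |
| 10 | $X_N$ within the right site | $Q$ on the upper right cell |
| 11 | 0 | 0 |

The ansatz $U(\boldsymbol\theta)$ consists of $t$ layers of the generators $h_{i,i+1},h'_{i,i+1}$ for $1\le i<L$, with a separate angle for each gate. The observable is $O=h'_{1,2}$.

A *program state* $|x\rangle$ has walls exactly at sites 1 and $L$, one probe particle in cell 1, and $|\xi_C\rangle$ in the remaining registers. It is a computational basis state, and $N=2(L-2)$. We write $\ell_x(\boldsymbol\theta)$ for its loss.

### 3.3 Classical Hardness

**Theorem 1.** *There is a polynomial $t_0(L)$ for which this ansatz has the following properties. Random angles are independent and uniform on $[0,2\pi)$.*

1. *Its DLA on $(\mathbb C^d)^{\otimes L}$ contains $iO$ and has dimension at most $16L^5$.*
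2. *For every program state and every $t\ge t_0(L)$,*
$$\mathbb E\|\nabla\ell_x\|^2\ge\operatorname{Var}\ell_x=\Theta(L^{-3}).$$
3. *Deciding whether $\ell_x(\boldsymbol\theta)\ge2/3$ or $\ell_x(\boldsymbol\theta)\le1/3$ is BQP-complete, even with $\boldsymbol\theta$ depending only on $L$.*
4. *Fix a polynomial $t\ge t_0$. Suppose that for every program state, a classical polynomial-time algorithm estimates $\ell_x(\boldsymbol\theta)$ within $10^{-3}L^{-3/2}$, with probability at least $2/3$ over $\boldsymbol\theta$ and its own randomness. Then BQP = BPP.*

The accuracy in part 4 is optimal up to a constant: the proof shows that the guess $1/N$ typically has error $O(L^{-3/2})$.

*Remark.* There is no conflict with Somma et al. (2006) or Goh et al. (2025), whose algorithms are given the input state's coordinates in the algebra. Theorem 1 shows that these coordinates can be BQP-hard to estimate for a product state.

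The other input to those algorithms can also be out of reach.

**Theorem 2.** *Given nearest-neighbor generators with entries in $\{0,1\}$ on a ring of $N$ qudits of dimension 200, and an integer $D\le2N^3$, it is NP-hard to distinguish $\dim\mathfrak g\le D$ from $4D\le\dim\mathfrak g\le5D$.*

A table of structure constants reveals the dimension, so producing one is NP-hard too. These results depend on using the Lie algebra. A small associative algebra leaves no room for them.

**Proposition 1.** *If each generator acts on at most $k$ qudits of dimension $d$, then together they act nontrivially on at most $4kd^{k-1}\log_2(2\dim\mathcal A)$ qudits.*

### 3.4 Classical Surrogates for Hidden Algebras

Cerezo et al. (2025) list an unknown small subspace as a possible obstacle to simulation even after data acquisition. For exactly invariant subspaces, it is not one.

**Theorem 3.** *Suppose that the loss has rank at most $D$. Given only $m,D,p$ and $\epsilon$, one can nonadaptively take shots for polynomially many random circuits of polynomial length, and then construct a classical polynomial-time predictor $\hat f$. With probability at least $2/3$,*
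$$|\hat f(U)-f(U)|\le\epsilon$$
*holds simultaneously for every circuit $U$ with at most $p$ gates. The random circuits use gates and their inverses, and all polynomials are in $m,D,p$ and $1/\epsilon$.*

No basis, spectral gap or condition number is assumed.

## 4 Applications

Mints & Anschuetz (2025) study the classification of Krylov sectors in two regimes. In the first, $\dim\mathcal A$ is polynomial. By Proposition 1, generators of constant locality and local dimension then act on $O(\log L)$ sites, so their algebra can be written down as matrices of polynomial size.

In the second regime, one restricts to sectors whose dimensions grow and have polynomial sum. Our chain is an example. With walls at its ends and one probe particle, it has $2N$ sectors of dimension $N$, labelled by the flux $\omega$, and their total multiplicity is exponential.

By (7) below, a program state has weight $\alpha$ in the sectors with $\omega^N=-1$. Their networks are built from $\mathcal A$ and an ancilla register, so distinct sectors do not interfere. Any such network that identifies $\omega$ with error at most $1/10$ therefore reports $\omega^N=-1$ with probability within $1/10$ of $\alpha$. **Simulating any accurate classifier of this form on computational basis states is BQP-hard.** This gives a reduction of the kind they left open.

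On the other hand, each term in their training loss has polynomial rank. By Theorem 3, one round of measurements suffices to move all further evaluations of that loss, to inverse-polynomial accuracy, onto a classical computer. The quantum computer is needed to measure each new input.

## 5 Conclusion

A small DLA guarantees a classical surrogate after data acquisition, but it does not guarantee a classical simulation. This remains true with geometric locality, translation invariance, product inputs and random angles.

Our local dimension is large, and it is natural to ask for the smallest one that permits Theorem 1. We also establish only the absence of a barren plateau, and make no claim about the convergence of gradient descent.

## A Formal Proofs of the Main Results

### Proof of Lemma 1

Write $S_{[j,a)}=S_{a-1}\cdots S_j$. For a string $z$ with particles at $a_1<\dots<a_r$, define
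$$
W_z=S_{[1,a_1)}\cdots S_{[r,a_r)},\qquad W=\sum_z|z\rangle\langle z|\otimes W_z. \tag{4}
$$
This is the usual change of basis for local clocks. Suppose that $z'$ arises by moving particle $j$ from $a<N$ to $a+1$. The first $j-1$ factors of $W_z$ involve only $S_b$ with $b\le a-2$, so
$$
W_{z'}=S_aW_z. \tag{5}
$$
Hence $W^\dagger X_aW=T_a+T_a^\dagger$ for $a<N$.

Now suppose that $z'$ arises by the hop $N\to1$. Then $a_r=N$ and $a_j\ge j+1$ for all $j$. For $j<r$, write $S_{[j,a_j)}=S_{[j+1,a_j)}S_j$. The operator $S_j$ commutes with $S_{[i+1,a_i)}$ for $i>j$. Therefore
$$
W_z=W_{z'}M_r,\qquad M_r=S_1\cdots S_{r-1}S_{[r,N)}.
$$
We have $M_1=M$, and
$$
M_r=S_{[r+1,N)}(S_1\cdots S_r),\qquad M_{r+1}=(S_1\cdots S_r)S_{[r+1,N)}.
$$
So every $M_r$ is conjugate to $M$. On the $r$-particle space, $W^\dagger X_NW=T_N\otimes M_r+\text{h.c.}$ Taking $r=1$ gives (2).

For $0<r<N$, decompose $\mathcal K$ into eigenvectors of $M_r$. The Jordan–Wigner transformation gives $T_a=c_{a+1}^\dagger c_a$ for $a<N$, and $T_N=(-1)^{r-1}c_1^\dagger c_N$. On the block with eigenvalue $\lambda$, the generators are thus the second quantizations of (2) with $\omega=(-1)^{r-1}\lambda$. This is a $P$-th root of unity because $P$ is even. For $r=0,N$ all hops vanish and we may take $\omega=1$.

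The blocks together form a representation of $\bigoplus_{\omega^P=1}\mathfrak u(N)$ whose image contains $i$ times each generator. Hence $\dim\mathfrak g\le N^2P$. ∎

### Proof of Lemma 3

Apply (4) to the clock qubits and the sweep $G_1,\dots,G_{N-1}$. Fix any number $r$ of clock particles, put $z^*=0^{N-r}1^r$, and define
$$
\zeta_j=W_{z^*}^\dagger Z_{N-r+j}W_{z^*},\qquad 1\le j\le r.
$$
These are commuting involutions. We claim that whenever particle $j$ of $z$ is at $a_j\ge n$,
$$
W_z^\dagger Z_{a_j}W_z=\zeta_j. \tag{6}
$$
Every $z$ can be taken to $z^*$ by forward hops. By (5), it suffices to check that each hop preserves the left side. A hop of another particle does not involve cell $a_j$, so it commutes with $Z_{a_j}$. A hop of particle $j$ only exchanges cargos, so $G_{a_j}^\dagger Z_{a_j+1}G_{a_j}=Z_{a_j}$. This proves (6).

It follows that $W^\dagger S_aW$ simply swaps clock bits $a$ and $a+1$, with one exception. When particle $j$ hops forward from $n$ to $n+1$, it also applies $\zeta_j$.

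Thus $M$ shifts the clock string cyclically to the left. The operator $W^\dagger M^NW$ fixes every clock string and applies a product of the $\zeta_j$. Its square is the identity. We have assumed nothing about the marks, instructions or data, so $M^{2N}=1$ on the whole space.

For $|\xi_C\rangle$, the clock string $z_0=1^r0^{N-r}$ has $N$ distinct cyclic shifts. This gives the vanishing expectation values. In each of the first $r$ applications of $M$, one particle crosses the middle bond forward: first particle $r$, then $r-1$, and so on. The remaining $N-r$ applications contain only backward hops. Since $W_{z_0}=1$, the operator $M^N$ acts on this clock string as $\zeta_1\cdots\zeta_r$.

Finally, $W_{z^*}$ carries the cargos of cells $r,r-1,\dots,1$, in that order, across all the marked cells and into the last $r$ cells. A passing rot cyclically shifts the $w$ data qubits. Every other instruction acts once, at the start of the register. So $W_{z^*}$ runs $C$ and moves its first qubit into the output qubit of the read cargo. All other output qubits remain 0. The expectation of $\zeta_1\cdots\zeta_r$ is therefore $1-2\alpha$. ∎

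### Proof of Theorem 1

**Part 1.** For an interval $I$, let $\Pi_I$ project onto the wall configurations in which $I$ is a segment. Let $\mathfrak g_I$ be the DLA of all the ring generators on its cells. For $I\ne J$, either $\Pi_I\Pi_J=0$ or the intervals are disjoint. So $\sum_I\Pi_I\otimes\mathfrak g_I$ is a Lie algebra, and it contains every $ih_{i,i+1}$ and $ih'_{i,i+1}$. A segment touching an end of the chain merely lacks some of its ring generators.

Lemmas 1 and 3 give $\dim\mathfrak g_I\le16|I|^3$, and there are at most $L^2$ intervals.

**The loss.** With walls exactly at the two ends, the nonzero generators are precisely (1), and $O=Q$. By Lemma 3, the weight of $|\xi_C\rangle$ in the $\omega$-eigenspace of $M$ is
$$
\frac1{2N}\sum_{k=0}^{2N-1}\bar\omega^k\langle\xi_C|M^k|\xi_C\rangle=\frac{1+\omega^N(1-2\alpha)}{2N}. \tag{7}
$$
Let $V_\omega(\boldsymbol\theta)$ be the ansatz evaluated on the matrices (2). Lemma 1 gives
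$$
\ell_x=(1-\alpha)\ell_++\alpha\ell_-,\qquad \ell_\pm=\frac1N\sum_{\omega^N=\pm1}|(V_\omega)_{11}|^2. \tag{8}
$$
Both $\ell_+$ and $\ell_-$ are classically computable in polynomial time.

**Part 2.** Take $P=2N$ and $t_0$ from Lemma 2. The Haar measure on $\mathbb G$ is invariant under $SU(N)^P$, so the first columns of the $V_\omega$ are independent uniform unit vectors. The variables $N|(V_\omega)_{11}|^2$ are then independent, with mean 1, variance $(N-1)/(N+1)$ and third moment at most 6. Thus $\ell_x$ has Haar mean $1/N$ and Haar variance
$$
\frac{\alpha^2+(1-\alpha)^2}{N^3}\cdot\frac{N-1}{N+1}.
$$
By Lemma 2, the mean and variance over $\boldsymbol\theta$ differ from these by $O(2^{-N})$. The gradient bound is the Poincaré inequality on the torus of angles.

**Part 3.** Membership in BQP follows by running the circuit.

For hardness, let $B_{u,v}\in\mathbb G$, for orthonormal $u,v\in\mathbb C^N$, multiply $u$ by $\omega$ and $v$ by $\bar\omega$ and fix their orthogonal complement. On modes 1 and $N$,
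$$
e^{i\pi X_N/2}=i\begin{pmatrix}0&\omega\\ \bar\omega&0\end{pmatrix}. \tag{9}
$$
Multiplying on both sides by permutation matrices and diagonal powers of $i$ gives $B_{e_1,e_2}$. These factors are explicit products of polynomially many gates of angle $\pi/2$.

The circuit $V=e^{i\pi X_1/4}B_{e_1,e_2}^{\,n}e^{i\pi X_1/4}$ has $(V_\omega)_{11}=(\omega^n-\omega^{-n})/2$. Hence $\ell_+=0$, $\ell_-=1$ and $\ell_x=\alpha$. We realize $V$ in the ansatz by using one gate per layer.

**Part 4.** Under the Haar measure, the moment bounds above and Lyapunov's central limit theorem show that $N^{3/2}(\ell_--\ell_+)$ converges in law to a centered Gaussian of variance 2. This function is $O(N^{3/2})$-Lipschitz, so Lemma 2 gives the same limit for random angles. For all large $L$,
$$
\Pr\big[\,|\ell_--\ell_+|\ge0.1N^{-3/2}\big]\ge0.9.
$$
Given $C$, choose such an $L$, sample $\boldsymbol\theta$ to polynomially many bits, and obtain an estimate $\hat\ell$. By (8), the ratio $(\hat\ell-\ell_+)/(\ell_--\ell_+)$ is within $0.03$ of $\alpha$ with probability at least $2/3-0.1>1/2$. The median of independent repetitions decides whether $C$ accepts. ∎

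### Proof of Theorem 2

Let $\varphi$ be a 3-CNF on $w$ variables. Barrington's theorem (1989) constructs, in polynomial time, indices $v_1,\dots,v_\Lambda\in\{1,\dots,w\}$ and permutations $\pi_k^0,\pi_k^1$ of five points such that
$$\pi_\Lambda^{y_{v_\Lambda}}\cdots\pi_1^{y_{v_1}}$$
is a 5-cycle if $\varphi(y)=1$, and the identity otherwise.

Give each cell a probe qubit, two bit registers and two five-level registers, for a total dimension of 200. In each cell we use one or two registers of each kind, and in the first cell one of each. From left to right, the used registers form two belts: bits $Y_1,\dots,Y_K$ and five-level registers $A_1,\dots,A_K$.

The offset between the belts can be changed by $\pm1$ per cell. With polynomially many cells we can therefore arrange distinct *stations*, none in the first cell, such that station $k$ contains $A_{q_k}$ and $Y_{q_k+v_k}$, where $q_1>\dots>q_\Lambda$. We then return the offset to zero and pad so that $K$ is even and $K>2w+2$. Station $k$ applies $\pi_k^y$ to its five-level register, controlled on its bit $y$.

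Let $S_a$ first apply the station of cell $a+1$, if there is one. On each belt, it then uses adjacent swaps to carry the content of the last used register of cell $a$ to the last used register of cell $a+1$. The monodromy $M$ applies all the stations and then shifts both belts cyclically one place to the left. We output the ring generators (1) and $D=N^2K\le2N^3$.

In $K$ steps, the content of $A_q$ visits every station once, in a cyclic rotation of their order. The belts move together, so at station $k$ it reads the initial bit $y_{q+v_k}$, with indices modulo $K$. It therefore undergoes a conjugate of Barrington's product on $(y_{q+1},\dots,y_{q+w})$.

Consequently $M^{5K}=1$ always, and $M^K=1$ if $\varphi$ is unsatisfiable. Lemma 1 gives both upper bounds.

If $\varphi$ is satisfiable, load the bit belt with a satisfying assignment, then a 1, then zeros. This string has $K$ distinct cyclic shifts, since it is nonzero and has a run of more than $K/2$ zeros. A 5-cycle has no fixed point, so the permutation $M$ has an orbit of length exactly $5K$. Every $5K$-th root of unity is then an eigenvalue. By Lemmas 1 and 2, the gate group maps onto $\mathbb G$ with $P=5K$. Hence $\dim\mathfrak g\ge5K(N^2-1)\ge4D$. ∎

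### Proof of Proposition 1

Suppose that the generators act nontrivially on $\nu$ sites. For each such site $j$, choose a generator $g_j$ acting nontrivially on it. Join $j$ to the other sites in the support of $g_j$. This graph has average degree at most $2k-2$, so it has an independent set $J$ with $|J|\ge\nu/(2k)$.

For $j\in J$, choose a traceless Hermitian $b_j$ on site $j$ such that $A_j=\operatorname{Tr}_j(b_jg_j)\ne0$. The operator $A_j$ is Hermitian and acts on at most $k-1$ sites, all outside $J$. Its rank is thus at least a fraction $c=d^{1-k}$ of the dimension.

For $I\subseteq J$, let $g_I$ and $A_I$ be the products in increasing order, and call $I$ *good* if $A_I\ne0$. Applying $\operatorname{Tr}_j(b_j\,\cdot)$ for all $j\in I$ sends $g_I$ to $A_I$, and annihilates $g_{I'}$ unless $I\subseteq I'$. Considering a maximal set in a linear relation shows that the $g_I$ with $I$ good are linearly independent. So there are at most $\dim\mathcal A$ good sets.

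For any $J'\subseteq J$, the determinant of $\prod_{j\in J'}(1+zA_j)$ has degree $\sum_{j\in J'}\operatorname{rank}A_j$ in $z$. The matrix polynomial itself therefore has degree at least $c|J'|$. So $J'$ contains a good set of at least that size.

A uniformly random $J'$ has size at least $|J|/2$ with probability at least $1/2$, and contains a given $I$ with probability $2^{-|I|}$. A union bound gives $1/2\le2^{-c|J|/2}\dim\mathcal A$, which implies the claim. ∎

### Proof of Theorem 3

We track the state as a bounded combination of sampled states and project after every step. The use of convex projections to stop errors from compounding follows Liu & Moitra (2024).

**Discretization.** Round each angle down to a multiple of $\tau=\epsilon/(4p)$. This changes the loss by at most $\epsilon/2$. The circuit becomes a word of length at most $R=\lceil2\pi p/\tau\rceil$ in the $2m$ letters $e^{\pm i\tau h_j}$.

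Put $\beta=1/(16mDR^2)$. Let $\mu$ be the law of a word with independent uniform letters, whose length is $k\ge0$ with probability $\beta(1-\beta)^k$. Write $b_U=\pi(U)b$ and define
$$
\Sigma_b=\mathbb E_{V\sim\mu}\,b_Vb_V^{\mathsf T},\qquad \|y\|_\mu^2=\mathbb E_{V\sim\mu}\langle a,\pi(V)y\rangle^2.
$$
Since $|f|\le1$, we have $\|b_U\|_\mu\le1$ for every $U$. The law $\mu$ is invariant under inversion, so $\|y\|_\mu^2=y^{\mathsf T}\Sigma_ay$.

Let $\phi(U)=\Sigma_b^{-1/2}b_U$, using the pseudoinverse. Then $\mathbb E_\mu|\phi|^2\le D$. Lemma 4 in Appendix B, applied to $a$ and to $b$, gives
$$
\|\pi(s)y\|_\mu\le(1+1/R)\|y\|_\mu,\qquad |\langle a,y\rangle|\le\beta^{-1/2}\|y\|_\mu,\qquad |\phi(U)|^2\le e/\beta \tag{10}
$$
for all letters $s$ and all words $U$ of length at most $R$.

**A convex set near every reachable vector.** Sample $U_1,\dots,U_\nu$ from $\mu$ and put $U_0=1$. Set
$$
B=\sqrt{30D/\beta},\qquad \mathcal C=\Big\{\sum_{k=0}^\nu c_kb_{U_k}:\|c\|_1\le B\Big\}.
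$$
The map $\Gamma=\mathbb E\,b_V\phi(V)^{\mathsf T}$ satisfies $\Gamma\phi(U)=b_U$. Let $\hat\Gamma$ be its empirical version. As a map from the Euclidean norm to $\|\cdot\|_\mu$, the difference $\hat\Gamma-\Gamma$ has expected squared Hilbert–Schmidt norm at most $D/\nu$.

By Markov's inequality, with probability at least $0.8$ this squared norm is at most $10D/\nu$ and $\nu^{-1}\sum_{k\ge1}|\phi(U_k)|^2\le10D$. On this event, (10) and Cauchy–Schwarz show that for *every* word $U$ of length at most $R$,
$$
\hat\Gamma\phi(U)\in\mathcal C,\qquad \|\hat\Gamma\phi(U)-b_U\|_\mu\le B/\sqrt\nu. \tag{11}
$$

**Measurements.** For $s,s'$ each a letter or the identity,
$$
\langle b_{sU_k},b_{s'U_{k'}}\rangle_\mu=\mathbb E_V\,f(VsU_k)f(Vs'U_{k'}).
$$
The product of two shots with the same random $V$ is an unbiased estimator of this entry. Estimate the whole Gram matrix within $\delta$ in Frobenius norm, and project it onto the positive semidefinite cone, which does not increase the error. Also estimate each $f(U_k)$ within $\delta$.

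Polynomially many nonadaptive shots suffice with probability $0.9$. With probability $0.99$, all sampled words have polynomial length.

**Prediction.** Given a word $s_l\cdots s_1$, start with $y_0=b$. Knowing the coefficients of $y_{j-1}\in\mathcal C$, use the estimated Gram matrix to minimize $\|y-\pi(s_j)y_{j-1}\|_\mu^2$ over $y\in\mathcal C$, to accuracy $B^2\delta$. This is a convex quadratic program in the coefficients. Call the result $y_j$.

The estimated objective is uniformly within $4B^2\delta$ of the true one, so $y_j$ is optimal within $9B^2\delta$. By convexity, it lies within $3B\sqrt\delta$ of the exact projection onto $\mathcal C$. Here we work modulo the null space of $\|\cdot\|_\mu$.

Projection onto a convex set is nonexpansive. By (10) and (11), the errors $\varepsilon_j=\|y_j-b_{s_j\cdots s_1}\|_\mu$ obey
$$
\varepsilon_j\le(1+1/R)\varepsilon_{j-1}+3B\sqrt\delta+B/\sqrt\nu.
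$$
Output the combination of the estimated $f(U_k)$ with the coefficients of $y_l$. Its error is at most
$$
eR\beta^{-1/2}\big(3B\sqrt\delta+B/\sqrt\nu\big)+B\delta.
$$
This is below $\epsilon/2$ for polynomially large $\nu$ and $1/\delta$. The total failure probability is at most $0.31$. ∎

## B Details on Mixing and Random Words

### Proof of Lemma 2

**Constant elements.** Conjugating $e^{i\theta E_{11}}$ by hops gives a phase on any mode with $O(N)$ gates. Givens rotations then give every $\omega$-independent element of $U(N)$ with $O(N^3)$ gates. By (9), every $B_{u,v}$ also costs $O(N^3)$ gates.

**Diagonal elements.** Given phases $\psi_\omega$, define for $|z|=1$
$$
A(z)=\sum_{\omega^P=1}e^{i\psi_\omega}\Big|\frac1P\sum_{k=0}^{P-1}(z/\omega)^k\Big|^2.
$$
The weights sum to one by Parseval's identity. So $|A|\le1$, and $A(\omega)=e^{i\psi_\omega}$. By the Fejér–Riesz theorem, the nonnegative trigonometric polynomial $1-|A|^2$ equals $|A'|^2$ for a polynomial $A'$ of degree less than $2P$. Put
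$$
F(z)=\begin{pmatrix}A&-\overline{A'}\\A'&\overline A\end{pmatrix}.
$$
Then $F(\omega)=\operatorname{diag}(e^{i\psi_\omega},e^{-i\psi_\omega})$. Also $z^{2P}F$ is a matrix polynomial, unitary on the circle, with determinant $z^{4P}$.

We factor it as in quantum signal processing (Haah, 2019). Let $H$ be a matrix polynomial, unitary on the circle, with $\det H=z^k$. If $k>0$, choose a unit vector $u$ with $u^\dagger H(0)=0$. Then $(1-uu^\dagger+z^{-1}uu^\dagger)H$ is again such a polynomial, with determinant $z^{k-1}$. If $k=0$, then $H^{-1}=H^\dagger$ is polynomial in both $z$ and $z^{-1}$, so $H$ is constant.

Thus $z^{2P}F$ is a product of $4P$ factors $1-uu^\dagger+zuu^\dagger$ and a constant. The scalar matrix $z^{-2P}$ is a product of $4P$ inverses of such factors. Implement all of them on modes 1 and 2 by $B_{u,e_3}$ and $B_{e_3,u}$. The phases on $e_3$ cancel, and we obtain $F(\omega)$ with $O(N^3P)$ gates.

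**General elements.** Euler angles now give any $\omega$-dependent element of $SU(2)$ on any two modes at the same order of cost. A fixed pattern of $O(N^2)$ Givens rotations gives every element of $SU(N)^P$. One constant factor completes $\mathbb G$. The total number of gates is at most $\Delta=O(N^5P)$.

**Spectral gap.** We use the standard comparison of gap and diameter (Diaconis & Saloff-Coste, 1993). Each generator has integer spectrum, so averaging over its angle is an orthogonal projector on $L^2(\mathbb G)$. Averaging over a layer is a product $\mathcal T$ of $N+1$ such projectors.

Let $F$ have mean zero and norm one. Let $F_0=F,F_1,\dots,F_{N+1}=\mathcal TF$ be its successive projections, and put $\kappa=1-\|\mathcal TF\|_2^2$. Then $\sum_j\|F_j-F_{j-1}\|_2^2=\kappa$, so $\|F-F_j\|_2\le\sqrt{(N+1)\kappa}$.

Each $F_j$ is invariant under the gates of its generator. So every gate moves $F$ by at most $2\sqrt{(N+1)\kappa}$, and every group element moves it by at most $\Delta$ times that. The average of all translates of $F$ is zero, which gives $1\le2\Delta\sqrt{(N+1)\kappa}$. Hence $\mathcal T$ has norm at most $e^{-\gamma}$ on mean-zero functions, where $\gamma=1/(8(N+1)\Delta^2)$.

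**Lipschitz functions.** The group lies in the unit ball of a real normed space of dimension $2N^2P$. By the volumetric covering bound, a ball of radius $\varrho\le1$ has Haar measure at least $(\varrho/3)^{2N^2P}$.

If $F$ is 1-Lipschitz with mean zero, then $|F|\le2$, and $\mathcal T^tF$ is also 1-Lipschitz. Averaging over the ball about the identity gives
$$
|\mathbb EF(V)|=|(\mathcal T^tF)(1)|\le\varrho+2e^{-\gamma t}(3/\varrho)^{N^2P}.
$$
Taking $\varrho=2^{-N-1}$ and polynomially large $t$ proves the claim. ∎

### Almost Invariance of Random Words

The last lemma uses the notation from the proof of Theorem 3. Its determinant argument is in the spirit of Kleiner (2010).

**Lemma 4.** *For every vector $b$ and every letter $s$,*
$$bb^{\mathsf T}\preceq\Sigma_b/\beta,\qquad \pi(s)\Sigma_b\pi(s)^{\mathsf T}\preceq(1+1/R)\Sigma_b.$$

*Proof.* The geometric length distribution gives
$$
\Sigma_b=\beta bb^{\mathsf T}+(1-\beta)\,\mathbb E_s\,\pi(s)\Sigma_b\pi(s)^{\mathsf T}.
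$$
This proves the first inequality. It also shows that the range of $\Sigma_b$ is invariant, and we restrict to that range.

The positive matrices $Y_s=\Sigma_b^{-1/2}\pi(s)\Sigma_b\pi(s)^{\mathsf T}\Sigma_b^{-1/2}$ have determinant one and satisfy $\mathbb E_sY_s\preceq(1-\beta)^{-1}$. Summing over their eigenvalues with multiplicity,
$$
\sum_s\sum_{\lambda}(\lambda-1-\log\lambda)=\sum_s\operatorname{Tr}(Y_s-1)\le4mD\beta=\frac1{4R^2}.
$$
Every term on the left is nonnegative. An eigenvalue above $1+1/R$ would contribute more than $\int_0^{1/R}\frac{u}{1+u}\,du\ge\frac1{4R^2}$. Hence $Y_s\preceq1+1/R$. ∎
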